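# Regression imputation in the functional linear model under the least favourable missing at random mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the imputation of missing responses in the functional linear model when a proportion $p$ of the $n$ responses is observed. The missing at random mechanism is unknown, may vary with $n$, and satisfies no positivity condition. The curves satisfy a sub-Gaussian concentration condition and a small ball condition, and their eigenvalues decay regularly. For $np^3\ge1$, and under growth conditions on the number of components, we expand the mean square error of a modified principal components imputation uniformly over the mechanisms.

We then study the minimax error for independent symmetric unimodal scores, Gaussian errors and a bounded Sobolev ellipsoid of order $\beta>1/2$. Suppose that $np^3\to\infty$ and that the number of missing values exceeds the optimal dimension by a factor $\log^3n$. The minimax error is then equivalent to Pinsker's risk for $np$ observations plus $\kappa\sigma^2/(np^3)$, where $\kappa=6/\pi$ for Gaussian curves. If $np^3$ stays bounded, no imputation is uniformly consistent. If the number of missing values is below the optimal dimension by a factor $\log^2n$, the usual rate is multiplied by $(\log n)^{1/(2\beta+1)}$.

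*Keywords:* Functional linear model, Missing at random, Positivity, Principal components regression, Minimax risk.

*2020 MSC:* 62R10, 62D10, 62C20, 62G20.

## 1. Introduction

Principal components regression is a standard method for the functional linear model
$$Y=\langle\theta,X\rangle+\varepsilon. \tag{1}$$
Here $X$ is a centered, square integrable random element of a separable Hilbert space $H$, and $\varepsilon$ is an independent centered error with variance $\sigma^2>0$. With complete data, the prediction error of the method is well understood [4, 3, 7, 2, 14]. The exact minimax constant of Pinsker [21] was carried over to this model in [19].

Less is known when responses are missing at random (MAR). Mean estimation is treated in [11], and principal components methods are compared in [10]. Our starting point is Theorem 2.1 of Crambes and Henchiri [6]. It gives the mean square error of a value imputed with $k$ components as
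$$B_k+\frac{\sigma^2k}{n-m_n}+o\Big(\frac{k}{n-m_n}\Big), \tag{2}$$
where $m_n$ is the number of missing responses and $B_k$ is the usual truncation bias. In (2), the mechanism acts only through $m_n$. Under MAR, however, the curves used for fitting and those at which one imputes have different laws, which may even be mutually singular.

This is a form of covariate shift. Optimal rates are known under bounds on the likelihood ratio [18], and in terms of an effective sample size [26]. A variational characterization of the minimax risk, up to constants and for a given design law, is obtained in [20]. For a real covariate and a positive response probability, the sharp constant is found in [9]. In finite dimension, anti-concentration of the covariate can replace a bound on the likelihood ratio [8, 15]. To our knowledge, the minimax imputation error over MAR mechanisms with a given response rate was not known, even in order of magnitude.

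Let $p$ be the response rate and $N=np$. Under assumptions (A.1)–(A.4) below on the curves and on $(k,p)$, we prove for a modified imputation an expansion that replaces (2) and holds uniformly over the mechanisms. With independent scores, it yields the first order formula in (2) for every fixed response probability function, even one that vanishes on a set of positive probability. In general both terms of (2) change. The bias depends on the mechanism, and $k$ may have to be replaced by $k+\kappa/p^2$, for an explicit constant $\kappa$.

For independent symmetric unimodal scores and Gaussian errors, we show that no method avoids the new term. Over a bounded Sobolev ellipsoid of order $\beta>1/2$, the minimax error is equivalent to
$$\text{Pinsker's risk for $N$ observations}\;+\;\frac{\kappa\sigma^2}{np^3},$$
provided that $np^3\to\infty$ and the missing values are not too few. For the least favourable mechanism when $p\to0$, the effective sample size obtained by comparing the two covariance operators is of order $np^3$. A bound based on that quantity alone gives $(np^3)^{-2\beta/(2\beta+1)}$. The true order is $N^{-2\beta/(2\beta+1)}+(np^3)^{-1}$, which is polynomially smaller when $p=n^{-a}$ with $0<a<1/3$. We also show that a very small number of missing values carries an unavoidable logarithmic cost.

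Section 2 describes the method and states the results. Section 3 contains the proofs.

## 2. Imputation of the missing responses

### 2.1. Functional principal components

Let $(X_i,Y_i)_{i\le n}$ be independent copies of $(X,Y)$. The covariance operator $\Gamma$ of $X$ has eigenvalues $\lambda_j$ and eigenfunctions $v_j$, and $\Pi_k$ is the projection onto $\mathrm{span}(v_1,\dots,v_k)$. We write
$$\xi_j=\langle X,v_j\rangle/\sqrt{\lambda_j},\qquad \|f\|_\Gamma=\|\Gamma^{1/2}f\|,\qquad B_k=\|\theta-\Pi_k\theta\|_\Gamma^2 .$$
The $\xi_j$ are the scores. A *standardized $r$-vector* is a vector $Z=(\langle u_1,X\rangle,\dots,\langle u_r,X\rangle)$ with identity covariance.

### 2.2. Missing data mechanisms

Put $\delta_i=1$ if $Y_i$ is observed and $\delta_i=0$ otherwise. A *mechanism* is a conditional law of $\delta=(\delta_1,\dots,\delta_n)$ given $(X_1,\dots,X_n)$. The MAR assumption means that the errors are independent of $(X_i,\delta_i)_{i\le n}$.

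For $p=p_n\in(0,1)$, set $q=1-p$, $N=np$ and $m=nq$. Let $\mathcal M(p)$ be the class of mechanisms such that
$$\mathbb E\sum_i\delta_i=N,\qquad \mathbb P\Big(\Big|\sum_i\delta_i-N\Big|>N^{2/3}\Big)\le2e^{-N^{1/3}/3}.$$
By Chernoff's inequality, this class contains every *independent mechanism* of rate $p$, that is, every mechanism for which the $(X_i,\delta_i)$ are i.i.d. with $\mathbb P(\delta_i=1)=p$. These are the mechanisms of [6]. It also contains every rule that inspects all the curves and then hides exactly $m$ responses.

The error of an imputation method is
$$R(\theta,\delta)=\frac1m\,\mathbb E\sum_{\ell=1}^n(1-\delta_\ell)\big(Y_{\ell,imp}-\langle\theta,X_\ell\rangle\big)^2 .$$
Thus $mR$ is the aggregate error. For an independent mechanism and a method symmetric in the observations, $R$ is the mean square error of one imputed value, given that it is missing. The corresponding bias term is
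$$B_k(\theta,\delta)=\frac1m\,\mathbb E\sum_{\ell=1}^n(1-\delta_\ell)\langle\theta-\Pi_k\theta,X_\ell\rangle^2 .$$

### 2.3. Imputation principle and error expansion

Among the complete cases, omitted components may be strongly correlated with retained ones. We therefore fit many components and keep few. An undersmoothed preliminary fit is also used, for model selection, in [26].

Given $k=k_n$, set
$$n_0=\lfloor N/\log k\rfloor,\qquad D=\lfloor N/\log^4n\rfloor .$$
To impute $Y_\ell$, draw uniformly a *pilot* set $I$ of $n_0$ indices different from $\ell$. Let $\widehat\lambda_j$, $\widehat v_j$ and $\widehat\Pi_j$ be the eigenelements and projections of $\widehat\Gamma=n_0^{-1}\sum_{i\in I}\langle X_i,\cdot\rangle X_i$. Define
$$z_i=\Big(\frac{\langle X_i,\widehat v_j\rangle}{\widehat\lambda_j^{1/2}}\Big)_{j\le D},\qquad G=\sum_{i\notin I}\delta_iz_iz_i^\top,\qquad Y_{\ell,imp}=z_\ell^\top WG^{-1}\sum_{i\notin I}\delta_iz_iY_i . \tag{3}$$
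Unless stated otherwise, $W=J_k$, the projection of $\mathbb R^D$ onto its first $k$ coordinates. We impute $0$ instead if $\widehat\lambda_D=0$, if $G$ is singular, or if $h_\ell:=z_\ell^\top WG^{-1}W^\top z_\ell$ exceeds $n^2$. The tuning parameters depend on $p$, but the method requires no other knowledge of the mechanism and no knowledge of $\Gamma$.

We use the following assumptions.

**(A.1)** $\lambda_1>\lambda_2>\dots>0$, and for some $\eta\in(0,1)$ and $j_0\geq 1$, the sequence $(j^{1+\eta}\lambda_j)_{j\ge j_0}$ is nonincreasing.

**(A.2)** There is $c_0>0$ such that $\mathbb P\big(\big|\|Z\|-\sqrt r\big|\ge t\big)\le2e^{-c_0t^2}$ for all $r$, all standardized $r$-vectors $Z$ and all $t>0$.

**(A.3)** There is $C_0$ such that $\mathbb P(\|Z\|\le t)\le C_0t^r$ for $r\in\{1,2\}$, all standardized $r$-vectors $Z$ and all $t>0$.

**(A.4)** $m\ge1$, $np^3\ge1$, $k\to\infty$, $k\log n=o(\sqrt N)$ and $\log(e/q)=k^{o(1)}$.

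For the lower bounds we add one more.

**(A.5)** The scores are independent and have symmetric unimodal densities.

The constant in our results is
$$\kappa=12\,\sup_{Z,\;t>0}\Big(\frac{\mathbb P(|Z|\le t)}{2t}\Big)^2,$$
where $Z$ ranges over the standardized $1$-vectors. For Gaussian curves, $\kappa=6/\pi$.

**Remark 1.** Assumption (A.1) covers $\lambda_j=j^{-a}$ with $a>1$, $\lambda_j=e^{-aj}$ with $a>0$, and Brownian motion. Assumptions (A.2) and (A.3) hold when the scores are independent, uniformly sub-Gaussian and have uniformly bounded densities, by [22, Theorem 2.1] and [23, Theorem 1.1].

These conditions are stronger than the fourth moment condition stated in [6], but some strengthening is necessary. Take independent bounded scores with $\mathbb P(\xi_1=0)=1/2$, and observe the response exactly when $\xi_1=0$. Then $\theta=0$ and $\theta=v_1$ give the same law to the data, so no imputation is consistent for both.

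**Theorem 2.1.** *Assume (A.1)–(A.4) and fix $L_0>0$. Uniformly over $\|\theta\|\le L_0$ and over $\mathcal M(p)$, the imputation (3) satisfies*
$$R(\theta,\delta)=(1+o(1))\,B_k(\theta,\delta)+\frac{\sigma^2\,(k+\tau_n(\delta))}{N}+o\Big(\frac{k+p^{-2}}N\Big),$$
*where $\tau_n(\delta)$ does not depend on $\theta$ and $0\le\tau_n(\delta)\le\kappa/p^2$.*

**Corollary 1.** *Under (A.1)–(A.4), we have $R(\theta,\delta)\sim B_k+\sigma^2k/N$ in each of the following cases.*

*(a) The scores are independent, and the mechanism is independent with $\mathbb P(\delta_i=1\mid X_i)=g(X_i)$, for a fixed measurable $g:H\to[0,1]$ such that $0<\mathbb Eg(X)<1$.*

*(b) The mechanism is any element of $\mathcal M(p)$, with $p\to0$ and $kp^2\to\infty$.*

The next result gives the worst case. Let $B_k^\star(\theta,q)$ be the conditional mean of $\langle\theta-\Pi_k\theta,X\rangle^2$ on an event of probability $q$ on which this variable is largest.

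**Theorem 2.2.** *Under (A.1)–(A.5), uniformly over $\|\theta\|\le L_0$, the imputation (3) satisfies*
$$\sup_{\mathcal M(p)}R(\theta,\delta)\sim B_k^\star(\theta,q)+\frac{\sigma^2}{N}\Big(k+\frac{\kappa}{p^2}\Big).$$
*The same holds if the supremum is restricted to independent mechanisms.*

**Example 1.** Let $\phi$ be the standard normal density and define $t_q$ by $2\int_{t_q}^\infty\phi=q$. For Gaussian curves, Theorem 2.2 reads
$$\sup_{\mathcal M(p)}R(\theta,\delta)\sim\Big(1+\frac{2t_q\phi(t_q)}q\Big)B_k+\frac{\sigma^2k}{np}+\frac{6\sigma^2}{\pi np^3}.$$
The factor in front of $B_k$ tends to $1$ as $q\to1$, and is equivalent to $2\log(1/q)$ as $q\to0$.

### 2.4. Minimax imputation error

For $\beta>1/2$ and $L>0$, let
$$\mathcal E=\Big\{\theta:\sum_jj^{2\beta}\lambda_j\langle\theta,v_j\rangle^2\le L^2\Big\},\qquad k^\star=\Big(\frac{(\beta+1)(2\beta+1)L^2N}{\beta\sigma^2}\Big)^{1/(2\beta+1)}.$$
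Put $R^\star=\inf\sup_{\theta\in\mathcal E}\sup_{\mathcal M(p)}R(\theta,\delta)$. The infimum is over all, possibly randomized, imputations based on $(X_i,\delta_i,\delta_iY_i)_{i\le n}$.

**Theorem 2.3.** *Assume (A.1)–(A.3), (A.5) and Gaussian errors. Assume also that $\inf_jj^{2\beta}\lambda_j>0$, which means that $\mathcal E$ is bounded in $H$.*

*(i) If $np^3\to\infty$ and $m\ge k^\star\log^3n$, then*
$$R^\star\sim\frac{\beta}{\beta+1}\,\frac{\sigma^2k^\star}{np}+\frac{\kappa\sigma^2}{np^3}.$$

*(ii) If $np^3=O(1)$, then $\liminf R^\star>0$.*

*(iii) If $1\le m\le k^\star/\log^2n$, then $R^\star\asymp(\log n)^{1/(2\beta+1)}\,n^{-2\beta/(2\beta+1)}$.*

**Remark 2.** The lower bounds use independent mechanisms only, and hold even if the law of $X$ is known. The upper bounds are attained by (3) with a suitable $W$, and require neither (A.5) nor Gaussian errors. The tuning depends on $\beta$, $L$, $\sigma$ and $p$; we do not treat adaptation. We also leave open the constant in (iii) and the window $k^\star/\log^2n<m<k^\star\log^3n$.

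**Example 2.** Table 1 lists the resulting orders. For coefficients of comparable decay, Table 1 of [6] reports the order $N^{-2\beta/(2\beta+1)}$ at every level of missingness. Uniformly over MAR mechanisms, this order fails at both ends of the range. For instance, take Brownian curves, $\beta=1$ and $N=n^{3/4}$. Then $R^\star\sim(6\sigma^2/\pi)\,n^{-1/4}$, whereas $N^{-2/3}=n^{-1/2}$.

Table 1: Order of $R^\star$ under the assumptions of Theorem 2.3. The aggregate error is $mR^\star$.

| Level of missingness | Order of $R^\star$ |
|---|---|
| $1\le m\le k^\star/\log^2n$ | $(\log n)^{1/(2\beta+1)}n^{-2\beta/(2\beta+1)}$ |
| $m\ge k^\star\log^3n$ and $N\ge n^{(4\beta+2)/(4\beta+3)}$ | $N^{-2\beta/(2\beta+1)}$ |
| $n^{2/3}\ll N\le n^{(4\beta+2)/(4\beta+3)}$ | $n^2/N^3$ |
| $N=O(n^{2/3})$ | $1$ |

## 3. Proof of the results

Throughout, $n$ is large, and $c,C$ are positive constants that may change from line to line. All $o(\cdot)$ terms are deterministic and uniform in $\theta$ and in the mechanism. Inequalities between matrices or operators refer to quadratic forms.

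We use [16, Theorem 9] in the following form. Let $V$ be a centered random element of a Hilbert space, with $\|\langle u,V\rangle\|_{\psi_2}\le C\|\langle u,V\rangle\|_{L^2}$ for all $u$. Suppose that its covariance $\Sigma$ has norm at most $a$ and trace at most $ad$. For $t\ge1$, the empirical covariance of $s$ independent copies satisfies, with probability at least $1-e^{-t}$,
$$\|\widehat\Sigma-\Sigma\|\le Ca\Big(\sqrt{\frac{d+t}s}+\frac{d+t}s\Big). \tag{4}$$
By (A.2) with $r=1$, this applies to every bounded linear image of $X$.

### 3.1. Proof of Theorem 2.1

Put $\psi_n=(k+p^{-2})/N$ and $\Lambda=\log(e/q)$. By (A.4), we have $\Lambda\le\log(en)$, $N\ge n^{2/3}$ and $Np^2\ge1$.

With Theorem 2.3 in mind, we fix an integer $K$ with $k\le K\le\lceil k\log n\rceil$ and $K\log n=o(\sqrt N)$. We allow any matrix $W=J_KWJ_K$ with $\|W\|\le2$ that depends only on the curves, on $\delta$ and on $I$. For Theorem 2.1 itself, $K=k$.

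Draw $(\ell,I)$ uniformly subject to $\ell\notin I$, independently of the data, and write $\mathbb E_0=\mathbb E(\,\cdot\mid\delta_\ell=0)$. Then $\mathbb P(\delta_\ell=0)=q$ and
$$R=\mathbb E_0\big(Y_{\ell,imp}-\langle\theta,X_\ell\rangle\big)^2.$$
Let $S$ and $M$ be the sets of observed and of missing indices outside $I$, and put $m'=\mathbb E|M|=q(n-n_0)\sim m$. For variables $U_i$ determined by the data and $I$, and for any variable $U$,
$$\mathbb E_0U_\ell=\frac1{m'}\,\mathbb E\sum_{i\in M}U_i,\qquad \mathbb E_0|U|\le q^{-1/\Lambda}\|U\|_{L^\Lambda}\le e\|U\|_{L^\Lambda}. \tag{5}$$
The second relation is Hölder's inequality. If $f\in H$ depends only on the pilot, (5) and (A.2) give
$$\mathbb E_0\langle f,X_\ell\rangle^2\le C\Lambda\,\big\|\,\|f\|_\Gamma^2\big\|_{L^\Lambda}. \tag{6}$$

The proof rests on four lemmas.

**Lemma 3.1.** *There is an event $\Omega_1$, depending only on the pilot, with $\mathbb P(\Omega_1^c)\le n^{-20}$ and the following properties.*

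*(a) On $\Omega_1$, we have $\widehat\lambda_D>0$ and $\|\Gamma^{1/2}(\mathrm{Id}-\widehat\Pi_D)\|^2\le N^{-1-\eta/2}$. Moreover, $\|u\|_\Gamma^2=(1+o(1))\langle\widehat\Gamma u,u\rangle$ uniformly on the range of $\widehat\Pi_D$.*

*(b) For $l\le K$ and $1\le s\le\log(en)$, the variable $d_l=\mathbb 1_{\Omega_1}\|\Gamma^{1/2}(\widehat\Pi_l-\Pi_l)\|$ satisfies*
$$d_l^2\le C\,\frac{l^{1-\eta}\log^3n}{n_0},\qquad\|d_l^2\|_{L^s}\le Cs\,\frac{l^{1-\eta}\log^3(2l)}{n_0}.$$

For a set $T$ of indices outside $I$, write $G_T=\sum_{i\in T}z_iz_i^\top$, so that $G=G_S$. Put $r=\lceil\log(e/p)\log k\rceil$ and $r'=\lceil\log^2n\rceil$.

**Lemma 3.2.** *There is an event $\Omega_2\subset\Omega_1$, depending only on the curves and $I$, with $\mathbb P(\Omega_2^c)\le n^{-19}$, on which the following hold simultaneously for all $T$.*

*(a) $G_T\le(1+o(1))\,n\,\mathrm{Id}$. If $|T|\ge(1-o(1))n$, then also $G_T\ge(1-o(1))\,n\,\mathrm{Id}$.*

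*(b) If $|T|\ge N-N^{2/3}-n_0$, the eigenvalues $s_1\le s_2\le\dots$ of $G_T/N$ satisfy*
$$s_1\ge(1-o(1))\,p^2/\kappa,\qquad s_2\ge cp,\qquad s_r\ge1-o(1).$$

*(c) If $K\ge r'$, the average of the $r'$ largest eigenvalues of $J_KG_TJ_K$ is at most*
$$\big((1+o(1))\sqrt{|T|}+C\sqrt{K\log n}\big)^2.$$

Let $\Omega=\Omega_2\cap\{|\sum_i\delta_i-N|\le N^{2/3}\}$, so that $\mathbb P(\Omega^c)\le n^{-18}$. On $\Omega$, part (b) applies to $S$ and gives $\|G^{-1}\|\le C/(Np^2)\le C$. By (a), $\|z_\ell\|^2\le2n$. Hence $h_\ell\le Cn$, and formula (3) is the one used.

In all cases, the Cauchy–Schwarz inequality gives $Y_{\ell,imp}^2\le n^2\sum_iY_i^2$. Integrating first over the errors, we see that $\Omega^c$ contributes at most $Cq^{-1}n^3\,\mathbb P(\Omega^c)^{1/2}=o(1/n)$ to $R$.

Define
$$\widehat b=\big(\widehat\lambda_j^{1/2}\langle\theta,\widehat v_j\rangle\big)_{j\le D},\qquad\rho_i=\langle\theta-\widehat\Pi_D\theta,X_i\rangle,\qquad a=G^{-1}\sum_{i\in S}z_i\rho_i .$$
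Since $Y_i=z_i^\top\widehat b+\rho_i+\varepsilon_i$, the MAR assumption yields the decomposition
$$R=\mathbb E_0\Big[\mathbb 1_\Omega\big(z_\ell^\top W\widehat b-\langle\theta,X_\ell\rangle+z_\ell^\top Wa\big)^2\Big]+\sigma^2\,\mathbb E_0[\mathbb 1_\Omega h_\ell]+o(1/n). \tag{7}$$

**Lemma 3.3.** *We have $\mathbb E_0[\mathbb 1_\Omega(z_\ell^\top Wa)^2]=o(\psi_n)$.*

Call $W$ *monotone* if it is deterministic and diagonal, with entries $1\ge w_1\ge w_2\ge\dots\ge0$ and $w_j=0$ for $j>k$.

**Lemma 3.4.** *For monotone $W$,*
$$\mathbb E_0[\mathbb 1_\Omega h_\ell]\le\frac1N\Big(\sum_jw_j^2+\frac\kappa{p^2}\Big)+o(\psi_n).$$
*For $W=J_k$, we also have $\mathbb E_0[\mathbb 1_\Omega h_\ell]\ge k/N-o(\psi_n)$.*

For monotone $W$, put
$$\theta_w=\sum_l(w_l-w_{l+1})\Pi_l\theta,\qquad\widehat\theta_w=\sum_l(w_l-w_{l+1})\widehat\Pi_l\theta.$$
Then $z_\ell^\top W\widehat b=\langle\widehat\theta_w,X_\ell\rangle$, and $\mathbb 1_{\Omega_1}\|\widehat\theta_w-\theta_w\|_\Gamma\le L_0\sum_l(w_l-w_{l+1})d_l$. By (6), Lemma 3.1(b) and $\Lambda=k^{o(1)}$,
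$$\mathbb E_0\big[\mathbb 1_\Omega\langle\widehat\theta_w-\theta_w,X_\ell\rangle^2\big]\le C\Lambda^2k^{1-\eta}(\log k)^4/N=o(k/N).$$
Insert this bound and Lemma 3.3 in (7), and use $|2xy|\le\alpha_nx^2+y^2/\alpha_n$ with $\alpha_n\to0$ slowly. Removing the indicator from the main bias term costs $o(1/n)$, so
$$R=(1+o(1))\,\mathbb E_0\langle\theta-\theta_w,X_\ell\rangle^2+\sigma^2\,\mathbb E_0[\mathbb 1_\Omega h_\ell]+o(\psi_n). \tag{8}$$
Now take $W=J_k$, and let $\tau_n(\delta)$ be the point of $[0,\kappa/p^2]$ nearest to $N\,\mathbb E_0[\mathbb 1_\Omega h_\ell]-k$. Lemma 3.4 completes the proof. ∎

### 3.2. Proof of Lemma 3.1

Write $E=\widehat\Gamma-\Gamma$.

(a) By (A.1), $\sum_j\lambda_j/(\lambda_j+\lambda_D)\le CD$. Apply (4) to $(\Gamma+\lambda_D)^{-1/2}X$ with $t=22\log n$. This gives
$$-\alpha_n(\Gamma+\lambda_D)\le E\le\alpha_n(\Gamma+\lambda_D),\qquad\alpha_n=C\sqrt{D/n_0}\to0 .$$
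By the min-max principle, $\widehat\lambda_D\ge(1-2\alpha_n)\lambda_D$ and $\widehat\lambda_{D+1}\le(1+2\alpha_n)\lambda_D$.

On the range of $\widehat\Pi_D$ we therefore have $\lambda_D\|u\|^2\le2\langle\widehat\Gamma u,u\rangle$, and the equivalence of the two quadratic forms follows. On the orthogonal complement, $(1-\alpha_n)\|u\|_\Gamma^2\le(1+3\alpha_n)\lambda_D\|u\|^2$. Finally, $2\lambda_D\le CD^{-1-\eta}\le N^{-1-\eta/2}$.

(b) We use contour integration, as in [7], with a single circle around the lower part of the spectrum. Let $\mu=(\lambda_l+\lambda_{l+1})/2$. For $l\ge j_0$, (A.1) gives
$$\frac{\lambda_j}{|\lambda_j-\mu|}\le\frac{2(l+1)}{l+1-j}\quad(j_0\le j\le l),\qquad\frac{\lambda_j}{|\lambda_j-\mu|}\le\frac{2l\,(l/j)^\eta}{j-l}\quad(j>l).$$
The ratios with $j<j_0$ are smaller than the one with $j=j_0$. Thus the ratios have maximum at most $Cl$ and sum at most $Cl\log(2l)$. Enlarging $C$ covers the finitely many $l<j_0$.

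Put $T_z=|\Gamma-z|^{-1/2}$ and $\Delta_l=\|T_\mu ET_\mu\|$. Inequality (4) applies to $T_\mu X$ with $a=Cl$ and $d=\log(2l)$. Integrating its tail gives $\|\Delta_l^2\|_{L^s}\le Csl^2\log(2l)/n_0$. Taking $t=22\log n$ gives
$$\Delta_l\le Cl\sqrt{\log n/n_0}\le1/2\qquad(l\le K).$$
Let $\Omega_1$ be the event on which these last bounds and the bound on $E$ in (a) hold.

If $|z|=\mu$, then $|\lambda_j-z|\ge|\lambda_j-\mu|$ for all $j$, so $\|T_zET_z\|\le\Delta_l$. The operator $T_z(\Gamma-z)T_z$ is unitary. Hence, on $\Omega_1$, the operator $\Gamma+tE-z$ is invertible for all $t\in[0,1]$. By continuity in $t$, $\widehat\Gamma$ has exactly $l$ eigenvalues above $\mu$. A Neumann series also gives
$$(\widehat\Gamma-z)^{-1}-(\Gamma-z)^{-1}=T_zF_zT_z,\qquad\|F_z\|\le2\Delta_l .$$
Let $\varrho(z)$ be the distance from $z=\mu e^{i\varphi}$, $|\varphi|\le\pi$, to the spectrum of $\Gamma$. Then
$$c\mu(l^{-1}+|\varphi|)\le\varrho(z)\le\mu,\qquad\|T_z\|^2=1/\varrho(z),\qquad\|\Gamma^{1/2}T_z\|^2\le2\mu/\varrho(z).$$
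The Riesz formula for $\mathrm{Id}-\widehat\Pi_l$ and $\mathrm{Id}-\Pi_l$ now yields
$$d_l\le C\Delta_l\sqrt\mu\int_{-\pi}^\pi\frac{d\varphi}{l^{-1}+|\varphi|}\le C\Delta_l\sqrt{\lambda_l}\,\log(2l).$$
Since $\lambda_l\le Cl^{-1-\eta}$, both bounds follow. ∎

### 3.3. Proof of Lemma 3.2

The order $p^2$ of $s_1$ over all subsets appears in [13]. The limiting constant for a fixed proportion of rows is discussed in [24, 5]. We need the constant as $p\to0$, and we need to know that only one eigenvalue can be that small. To this end we apply the small ball method [17] to projections of several ranks.

Condition on a pilot in $\Omega_1$. The $z_i$, $i\notin I$, are then i.i.d. with covariance $\Sigma=\mathrm{Id}+o(1)$ in operator norm. Replacing them by the standardized vectors $y_i=\Sigma^{-1/2}z_i$ multiplies each ordered eigenvalue of $G_T$ by $1+o(1)$. We may therefore work with the $y_i$. The upper bound in (a) follows from (4).

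Consider the sets $A=\{y:\|By\|^2\le t\}$, with $B\in\mathbb R^{r\times D}$ and $t\in\mathbb R$. Membership is determined by the sign of a quadratic polynomial in $rD+1$ parameters. By Warren's bound on sign patterns [27], these sets induce at most $\mathcal S=(Cn)^{rD+1}$ subsets on any $2n$ points.

Let $P$ be the law of the $y_i$ and $P_n$ their empirical measure. The Vapnik–Chervonenkis relative deviation inequality [1, Theorem 5.1] states that
$$\mathbb P\big(\exists A:\ P_n(A)-P(A)>x\sqrt{P_n(A)}\big)\le4\mathcal S\,e^{-(n-n_0)x^2/4}.$$
Take $x^2=p/\sqrt{\log n}$. Since $\log\mathcal S\le CN/\log n$, the right side is smaller than any power of $1/n$. Outside this event, uniformly in $A$,
$$P_n(A)\le(1+o(1))P(A)+o(p). \tag{9}$$

Let $B$ have $d\le r$ orthonormal rows, and put $F(t)=P(\|By\|^2\le t)$. For $|T|\ge(1-o(1))N$, (9) gives
$$\frac1N\sum_{i\in T}\|By_i\|^2=\int_0^\infty\frac{\#\{i\in T:\|By_i\|^2>t\}}N\,dt\ge(1-o(1))\int_0^\infty\Big(1-(1+o(1))\frac{F(t)}p\Big)_+dt .$$
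The minimum of the left side over $B$ is $s_1+\dots+s_d$. We use three values of $d$.

- For $d=1$, we have $F(t)\le\sqrt{\kappa t/3}$, and $\int_0^\infty(1-\sqrt{\kappa t/3}/p)_+\,dt=p^2/\kappa$.
- For $d=2$, we have $F(t)\le C_0t$, so $2s_2\ge cp$.
- For $d=r$, put $\alpha_n=(\log k)^{-1/4}$. By (A.2), $F((1-\alpha_n)^2r)\le2e^{-c_0\alpha_n^2r}=o(p)$, so $rs_r\ge(1-o(1))r$.

This proves (b).

If $|T|\ge(1-o(1))n$ and $d=1$, (9) also gives, for every fixed $t_0$,
$$\frac1n\sum_{i\in T}\|By_i\|^2\ge\int_0^{t_0}(1-F(t))\,dt-o(1).$$
By (A.2), the integral tends to $1$ as $t_0\to\infty$, uniformly in $B$. This completes (a).

For (c), let $y_i\in\mathbb R^K$ now be the standardized version of the first $K$ coordinates of $z_i$. For a fixed $B$ with $r'$ orthonormal rows, (A.2) shows that $U_i=(\|By_i\|-\sqrt{r'})_+$ satisfies $\mathbb Ee^{c_0U_i^2/2}\le3$.

There are at most $n^t$ sets $T$ of size $t$, and the matrices $B$ admit a $1/n$-net of cardinality at most $n^{Cr'K}$. By Markov's inequality and a union bound, with probability at least $1-n^{-21}$,
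$$\sum_{i\in T}U_i^2\le C(|T|+r'K)\log n$$
for all $T$ and all $B$ in the net. By (a), $\|y_i\|^2\le3n$, so passing to a general $B$ changes $\|By_i\|$ by at most $1$. Therefore
$$\Big(\sum_{i\in T}\|By_i\|^2\Big)^{1/2}\le\big(\sqrt{r'}+C\sqrt{\log n}\big)\sqrt{|T|}+C\sqrt{r'K\log n}.$$
Maximizing over $B$ and dividing by $\sqrt{r'}$ proves (c). ∎

### 3.4. Proof of Lemma 3.3

On $\Omega$ we have $|S|\le2N$, and so
$$\|a\|^2\le\|G^{-1}\|\sum_{i\in S}\rho_i^2\le Cp^{-2}\max_{i\notin I}\rho_i^2 .$$
Given a pilot in $\Omega_1$, the $\rho_i$ are sub-Gaussian with variance at most $L_0^2N^{-1-\eta/2}$. Hence the norm of $\mathbb 1_\Omega\|a\|^2$ in $L^{2\log(en)}$ is at most $Cp^{-2}N^{-1-\eta/2}\log n$.

If $p\le1/2$, the first relation in (5) and Lemma 3.2(a) bound the quantity of interest by $C\,\mathbb E[\mathbb 1_\Omega\|a\|^2]=o(p^{-2}/N)$.

If $p>1/2$, use $(z_\ell^\top Wa)^2\le4\|J_Kz_\ell\|^2\|a\|^2$. The second relation in (5), the Cauchy–Schwarz inequality and (A.2) give the bound $C(K+\log n)N^{-1-\eta/2}\log n=o(k/N)$. ∎

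### 3.5. Proof of Lemma 3.4

Given a pilot in $\Omega_1$, we have $\|J_lz_\ell\|=(1+o(1))\|Z\|$ for a standardized $l$-vector $Z$. For $l\le k$, (A.2) bounds the $L^\Lambda$ norm of $\|Z\|^2-l$ by $C(\sqrt{k\Lambda}+\Lambda)=o(k)$. Since $W^2=\sum_l(w_l^2-w_{l+1}^2)J_l$, (5) gives
$$\mathbb E_0\big[\mathbb 1_\Omega\|Wz_\ell\|^2\big]=\sum_jw_j^2+o(k). \tag{10}$$
By passing to subsequences, we may assume that $q\to0$ or that $q$ is bounded away from $0$. If $q\to0$, Lemma 3.2(a) gives $NG^{-1}=\mathrm{Id}+o(1)$ on $\Omega$, and both claims follow from (10). Assume from now on that $q\ge c$.

*Upper bound.* Let $A$ be the part of $NG^{-1}$ carried by the eigenvectors associated with $s_1,\dots,s_{r-1}$. By Lemma 3.2(b), on $\Omega$,
$$NG^{-1}\le(1+o(1))\,\mathrm{Id}+A,\qquad\operatorname{tr}A\le(1+o(1))\frac\kappa{p^2}+\frac{Cr}p=\frac\kappa{p^2}+o(N\psi_n).$$
The last step uses $r/p\le Cp^{-3/2}\log k$ and Young's inequality. By (5) and Lemma 3.2(a),
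$$\mathbb E_0[\mathbb 1_\Omega z_\ell^\top WAWz_\ell]=\frac1{m'}\,\mathbb E[\mathbb 1_\Omega\operatorname{tr}(WAWG_M)]\le\frac{\kappa}{qp^2}+o(N\psi_n).$$
Since $1/(qp^2)-1/p^2=1/(qp)=o(N\psi_n)$, the upper bound follows from (10).

*Lower bound.* Let the subscript $[k]$ denote the leading $k\times k$ block. Apply (5) with $\delta_\ell=1$ in place of $\delta_\ell=0$. Together with (A.2) and Minkowski's inequality, this gives
$$\mathbb E[\mathbb 1_\Omega\operatorname{tr}G_{[k]}]\le(1+o(1))N\big(\sqrt k+C\sqrt{\log(e/p)}\big)^2.$$
For a variable $U$ that is positive on $\Omega$, we have $\mathbb E[\mathbb 1_\Omega/U]\ge\mathbb P(\Omega)^2/\mathbb E[\mathbb 1_\Omega U]$. Since $\sqrt{k\log(e/p)}=o(N\psi_n)$, it follows that
$$\mathbb E\big[\mathbb 1_\Omega\,k^2/\operatorname{tr}G_{[k]}\big]\ge k/N-o(\psi_n). \tag{11}$$
Next, $(G^{-1})_{[k]}\ge(G_{[k]})^{-1}$, and $G+G_M\ge(1-o(1))\,n\,\mathrm{Id}$ on $\Omega$. Thus
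$$\sum_{i\in M}h_i\ge\operatorname{tr}\big((G_{[k]})^{-1}(G_M)_{[k]}\big)\ge(1-o(1))\frac{nk^2}{\operatorname{tr}G_{[k]}}-k .$$
Take expectations on $\Omega$, divide by $m'$, and use (11) together with $n/N-1=m/N$. ∎

### 3.6. Proof of Corollary 1

In both cases $p^{-2}=o(k)$, so it suffices to show that $B_k(\theta,\delta)=(1+o(1))B_k$.

In case (a), put $U=\langle\theta-\Pi_k\theta,X\rangle$ and $g_k=\mathbb E(g(X)\mid\xi_1,\dots,\xi_k)$. The variable $g_k$ is independent of $U$, and $g_k\to g(X)$ in $L^2$ by martingale convergence. Hence
$$\big|\mathbb E[(1-g(X))U^2]-qB_k\big|\le\|g(X)-g_k\|_{L^2}\|U^2\|_{L^2}=o(1)B_k .$$

In case (b), the Cauchy–Schwarz inequality and (A.2) give $\mathbb E[\delta_\ell\langle f,X_\ell\rangle^2]\le C\sqrt p\,\|f\|_\Gamma^2$. Therefore, when $p\to0$, uniformly over deterministic $f$ and over mechanisms,
$$\mathbb E_0\langle f,X_\ell\rangle^2=(1+o(1))\|f\|_\Gamma^2 . \tag{12}$$
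Take $f=\theta-\Pi_k\theta$. ∎

### 3.7. Proof of Theorem 2.2

The curve $X_\ell$ has the law of $X$, and $\mathbb P(\delta_\ell=0)=q$. Hence $B_k(\theta,\delta)\le B_k^\star(\theta,q)$, with equality for the independent mechanism that hides the response when $|\langle\theta-\Pi_k\theta,X\rangle|$ is largest. Theorem 2.1 then gives the upper bound. It also gives the lower bound when $p$ is bounded away from $0$.

By passing to subsequences, it remains to treat $p\to0$. In that case (12) shows that all mechanisms have the same bias to first order. We only need one with a large variance.

*The slab mechanism.* Let $u$ be a finite combination of the $v_j$ with $\|u\|_\Gamma=1$, and put $F_u(t)=\mathbb P(|\langle u,X\rangle|\le t)$. Sums of independent symmetric unimodal variables are symmetric unimodal (Wintner's theorem), so $F_u$ is concave. Consequently $12(F_u(t)/2t)^2$ increases, as $t\downarrow0$, to a limit $\kappa_u\in(0,\kappa]$.

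Under (A.5), every standardized $1$-vector has a continuous law and is an $L^2$ limit of such variables $\langle u,X\rangle$. It follows that $\sup_u\kappa_u=\kappa$.

Fix $u$, define $t_p$ by $F_u(t_p)=p$, and set $\delta_i=\mathbb 1\{|\langle u,X_i\rangle|\le t_p\}$. By concavity, $F_u(t)\ge pt/t_p$ on $[0,t_p]$. Hence
$$\mathbb E[\delta_i\langle u,X_i\rangle^2]=\int_0^{t_p}2t\,(p-F_u(t))\,dt\le\frac{pt_p^2}3=(1+o(1))\frac{p^3}{\kappa_u}. \tag{13}$$

*Its variance.* Let $\widehat u=(\widehat\lambda_j^{1/2}\langle u,\widehat v_j\rangle)_{j\le D}$, so that $\widehat u^\top z_i=\langle\widehat\Pi_Du,X_i\rangle$. As in Section 3.4,
$$\mathbb E\Big[\mathbb 1_\Omega\sum_{i\in S}\langle u-\widehat\Pi_Du,X_i\rangle^2\Big]\le CN^{-\eta/2}\log n=o(Np^2).$$
Together with (13), this gives $\mathbb E[\mathbb 1_\Omega\widehat u^\top G\widehat u]\le(1+o(1))Np^2/\kappa_u$. Since $\Pi_ku=u$ for large $n$, Lemma 3.1 also gives $\|J_k\widehat u\|=1+o(1)$ on $\Omega$.

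By the Cauchy–Schwarz inequality, $G^{-1}\ge\widehat u\widehat u^\top/(\widehat u^\top G\widehat u)$. The largest eigenvalue of $(G^{-1})_{[k]}$ is thus at least $(1-o(1))/(\widehat u^\top G\widehat u)$. Its other $k-1$ eigenvalues dominate the $k-1$ smallest ones of $(G_{[k]})^{-1}$, whose sum is at least $(k-1)^2/\operatorname{tr}G_{[k]}$.

Finally, $G_M\ge(1-o(1))\,n\,\mathrm{Id}$ on $\Omega$ by Lemma 3.2(a). Using (5), (11) and the inequality preceding (11), we obtain
$$\mathbb E_0[\mathbb 1_\Omega h_\ell]\ge(1-o(1))\,\mathbb E[\mathbb 1_\Omega\operatorname{tr}(G^{-1})_{[k]}]\ge\frac{k+\kappa_u/p^2}N-o(\psi_n).$$
Insert this in (8) and let $\kappa_u$ approach $\kappa$. ∎

### 3.8. Proof of Theorem 2.3: upper bounds

For (iii), apply Theorem 2.1 with $k=\lceil(n\log n)^{1/(2\beta+1)}\rceil$. Here $p\to1$, and (6) gives $B_k(\theta,\delta)\le Ck^{-2\beta}\log n$. The stated order follows.

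For (i), take $k=\lceil k^\star\rceil$, for which (A.4) holds. Let $W_0$ be the monotone matrix with Pinsker's weights $w_j=(1-(j/k)^\beta)_+$. On $\mathcal E$ we have $\|\theta-\theta_w\|_\Gamma^2\le L^2k^{-2\beta}$. A Riemann sum gives $\sum_jw_j^2\sim2\beta^2k/((\beta+1)(2\beta+1))$, whence
$$L^2k^{-2\beta}+\frac{\sigma^2}N\sum_jw_j^2\sim\frac\beta{\beta+1}\,\frac{\sigma^2k^\star}N . \tag{14}$$
If $p<1/\log n$, take $W=W_0$. The bound follows from (8), (12), Lemma 3.4 and (14).

If $p\ge1/\log n$, we do not shrink along the few directions in which the missing cases are most spread out. Put $K=\lceil k\log n\rceil$. Let $P$ project onto the $r'$ leading eigenvectors of $J_KG_MJ_K$ in the range of $J_K$, and take
$$W=W_0+P(J_K-W_0).$$
Let $\bar s=\operatorname{tr}(PG_M)/r'$. Since $K\log n=o(m)$, Lemma 3.2(c) gives $\mathbb E[\mathbb 1_\Omega\bar s]\le(1+o(1))m'$.

*Variance.* The square root of $h_\ell$ exceeds its value for $W_0$ by at most $\|G^{-1}\|^{1/2}\|Pz_\ell\|$. Moreover,
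$$\mathbb E_0\big[\mathbb 1_\Omega\|G^{-1}\|\,\|Pz_\ell\|^2\big]\le\frac{Cr'}{Np^2}\le\frac{C\log^4n}N=o(k/N).$$
So the upper bound of Lemma 3.4 remains valid for $W$.

*Bias.* We have
$$\langle\theta,X_\ell\rangle-z_\ell^\top W\widehat b=z_\ell^\top(J_K-P)(J_K-W_0)\widehat b+\langle\theta-\widehat\Pi_K\theta,X_\ell\rangle .$$
As $k$ exceeds a positive power of $n$, Lemma 3.1(b) gives $\max_{l\le K}d_l^2=o(k/(N\log n))$. By (6), the last term therefore has mean square on $\Omega$ at most $CK^{-2\beta}\log n+o(k/N)$. This is $o(k/N)$ because $2\beta>1$.

On the range of $J_K-P$, the quadratic form $G_M$ is bounded by $\bar s$. Also, by Lemma 3.1, on $\Omega$,
$$\|(J_K-W_0)\widehat b\|^2=(1+o(1))\|\widehat\Pi_K\theta-\widehat\theta_w\|_\Gamma^2\le(1+o(1))L^2k^{-2\beta}.$$
By (5), the first term has mean square on $\Omega$ at most $(1+o(1))L^2k^{-2\beta}$. We conclude with (7), Lemma 3.3 and (14). ∎

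### 3.9. Proof of Theorem 2.3: lower bounds in (i) and (ii)

By passing to subsequences, we may assume that $p\to0$ or that $p\ge c$. In the first case we use the slab mechanism in a fixed direction $u$. In the second, $\kappa/p^2=o(k^\star)$, and we take the $\delta_i$ i.i.d. and independent of the curves.

Put a prior on $\mathcal E$. Given $\delta_\ell=0$, the curve $X_\ell$ is independent of $\theta$ and of the other observations. The Bayes imputation is therefore $\langle\bar\theta,X_\ell\rangle$, where $\bar\theta$ is the posterior mean given the other $n-1$ observations. By (12) in the first case, and directly in the second,
$$R^\star\ge(1-o(1))\,\mathbb E\|\bar\theta-\theta\|_\Gamma^2 . \tag{15}$$

For (ii), take $u=v_1/\sqrt{\lambda_1}$ and the uniform prior on $\{0,Lu\}$. By (13), the Kullback divergence between the two laws of the data is at most $Cnp^3=O(1)$. The error of any test is then bounded away from $0$ [25, Theorem 2.2], and so is the right side of (15).

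For (i), we add one coordinate to a prior of Pinsker's type [21, 25]. Fix $\alpha\in(0,1/4)$. Let $\zeta_0,\zeta_1,\dots$ be i.i.d. with a smooth, compactly supported density, second moment at most $1-\alpha$ and Fisher information at most $1+2\alpha$. A smoothly truncated normal density has these properties. Put
$$\theta=b_0u+\sum_{\alpha k^\star\le j<k^\star}\frac{b_jv_j}{\sqrt{\lambda_j}},\qquad b_0=(np^3)^{-1/4}\zeta_0,\qquad b_j=\sqrt{F_j}\,\zeta_j,\qquad F_j=\frac{\sigma^2}N\big((k^\star/j)^\beta-1\big).$$
The term $b_0u$ is omitted when $p\ge c$. For large $n$, the vector $u$ involves only indices below $\alpha k^\star$. The loss $\|\cdot\|_\Gamma^2$ is then the sum of the squared errors on $b_0$ and the $b_j$.

The definition of $k^\star$ gives $\sum_jj^{2\beta}F_j\le(1+o(1))L^2$, and each term is $O(1/k^\star)$. By Hoeffding's inequality, $\mathbb P(\theta\notin\mathcal E)\le e^{-ck^\star}$. The support of the prior is bounded for $\|\cdot\|_\Gamma$. Conditioning the prior on $\mathcal E$ therefore lowers the Bayes risk by at most $Ce^{-ck^\star}=o(1/N)$.

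We apply the van Trees inequality [12] to each coordinate of the unconditioned prior, the other coordinates being fixed. It bounds the Bayes risk from below by the inverse of the sum of the Fisher informations of the data and of the prior.

For $b_j$, the indicator of response is independent of the $j$-th score, so the data have information at most $N/\sigma^2$. The risk for $b_j$ is thus at least
$$\Big(\frac N{\sigma^2}+\frac{1+2\alpha}{F_j}\Big)^{-1}\ge\frac{\sigma^2}{N}\,\frac{1-(j/k^\star)^\beta}{1+2\alpha}.$$
For $b_0$, (13) bounds the information of the data by $(1+o(1))np^3/(\kappa_u\sigma^2)$. That of the prior is $O(\sqrt{np^3})$. The risk for $b_0$ is thus at least $(1-o(1))\kappa_u\sigma^2/(np^3)$.

Summing over the coordinates, we obtain in both cases
$$R^\star\ge(1-o(1))\Big[\frac{\sigma^2k^\star}{(1+2\alpha)N}\Big(\frac\beta{\beta+1}-\alpha\Big)+\frac{\kappa_u\sigma^2}{np^3}\Big].$$
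Let $\alpha\to0$ and $\kappa_u\to\kappa$. ∎

### 3.10. Proof of Theorem 2.3: lower bound in (iii)

We hide the responses of curves that lean in the direction of $\theta$ or of $-\theta$. We then show that the data cannot tell which of the two signs applies to a given missing case.

Put $\gamma=(2\beta-1)/(4\beta+2)$ and $s=\gamma\log n$. Since $m\le Cn^{1/(2\beta+1)}$, we have $m^2e^s/n\to0$. For a constant $A$ to be chosen, set
$$K=\lceil A(ns)^{1/(2\beta+1)}\rceil,\qquad\vartheta=LK^{-\beta-1/2},\qquad\nu=\sqrt{s/K}.$$
Let $\omega$ be uniform on $\{-1,1\}^K$, and put $\theta_\omega=\vartheta\sum_{j\le K}\omega_jv_j/\sqrt{\lambda_j}$. Then $\theta_\omega\in\mathcal E$.

*The mechanism.* For $\zeta=\pm1$, define densities with respect to the law of $X$ by
$$f_{\omega,\zeta}=\prod_{j\le K}(1+\zeta\nu\omega_j\operatorname{sgn}\xi_j),\qquad f_\omega=\tfrac12(f_{\omega,1}+f_{\omega,-1}).$$
We have $\mathbb Ef_\omega^2\le(1+\nu^2)^K\le e^s$. Hence the law with density $f_\omega$ gives mass at most $2qe^s=o(1)$ to the set $\{f_\omega>1/(2q)\}$.

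Let $\bar f_\omega$ be the density of that law conditioned on the complement of this set. Then $q\bar f_\omega\le1$. The relation $\mathbb P(\delta_i=0\mid X_i)=q\bar f_\omega(X_i)$ thus defines an independent mechanism of rate $p$, which we pair with $\theta_\omega$.

*A simpler model.* Fix $\ell$ and condition on $\delta_\ell=0$. Given $\delta$, the missing cases have density $\bar f_\omega$ and the complete cases have density $(1-q\bar f_\omega)/p$.

Replacing the first density by $f_\omega$ costs at most $2(m+1)qe^s=o(1)$ in total variation. The second has $\chi^2$ divergence at most $Cq^2e^s=o(1/n)$ from the law of $X$, so replacing it by $1$ also costs $o(1)$. We make both replacements. The complete cases now have the law of $X$. Each missing case carries an independent uniform sign $\zeta_i$ and has density $f_{\omega,\zeta_i}$.

Let $\Xi$ be the matrix of the first $K$ scores of the complete cases. By (4), $\Xi^\top\Xi\le2n\,\mathrm{Id}$ with probability tending to one. On this event, the responses can be simulated from a vector
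$$y\sim\mathcal N\big(\vartheta\omega,\ \sigma^2(2n)^{-1}\mathrm{Id}\big),$$
by adding to $\Xi y$ an independent Gaussian noise with covariance $\sigma^2(\mathrm{Id}-\Xi\Xi^\top/(2n))$. We may therefore replace the responses by $y$, and we also reveal the signs $\zeta_i$ for $i\ne\ell$. Let $\mathcal D$ denote all the resulting information other than $X_\ell$.

*The sign $\zeta_\ell$ cannot be recovered.* The likelihood of $\mathcal D$ factorizes over the $\omega_j$. Given $\mathcal D$, they are thus independent, with means $\mu_j$.

By Pinsker's inequality, $\mathbb E\mu_j^2$ is at most twice the mutual information between $\omega_j$ and $\mathcal D$. The coordinate $y_j$ contributes at most $n\vartheta^2/\sigma^2$ to this information, and each other missing case at most $\nu^2$. Hence
$$\mathbb E\mu_j^2\le2(n\vartheta^2/\sigma^2+m\nu^2).$$

Given $\mathcal D$ and $\zeta_\ell$, the signs of the first $K$ scores of $X_\ell$ are independent, with means $\zeta_\ell\nu\mu_j$. Their absolute values and the remaining scores carry no information. Compare the law of $(\mathcal D,X_\ell)$ given $\zeta_\ell$ with the law under which these signs are uniform. The Kullback divergence is at most
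$$\nu^2\sum_{j\le K}\mathbb E\mu_j^2\le\frac{2L^2ns}{\sigma^2K^{2\beta+1}}+\frac{2ms^2}K\le\frac{2L^2}{\sigma^2A^{2\beta+1}}+o(1),$$
because $ms^2\le k^\star=o(K)$.

Choose $A$ so that this bound is eventually below $1/8$. By Pinsker's inequality, the laws given $\zeta_\ell=1$ and $\zeta_\ell=-1$ are then within total variation $1/2$ of each other. Consequently $\zeta_\ell Y_{\ell,imp}\le0$ with probability at least $1/4-o(1)$, whatever the method.

*Conclusion.* By (A.3), $\mathbb E|\xi_j|\ge c$ for all $j$. Under $f_{\omega,\zeta}$, the variable $\zeta\sum_{j\le K}\omega_j\xi_j$ therefore has mean at least $c\nu K=c\sqrt{sK}$ and variance at most $K$. By Chebyshev's inequality,
$$\zeta_\ell\langle\theta_\omega,X_\ell\rangle\ge\tfrac12c\,\vartheta\sqrt{sK}$$
with probability tending to one.

The imputation error is at least this large with probability at least $1/4-o(1)$. By the total variation bound, the same holds in the original model, for every $\ell$. Thus
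$$R^\star\ge c\,\vartheta^2sK=cL^2sK^{-2\beta}\asymp(\log n)^{1/(2\beta+1)}n^{-2\beta/(2\beta+1)}.\qquad∎$$
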